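\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,mathtools,algpseudocode}

\newtheorem{Theorem}{{\bf Theorem}}[section]
\newtheorem{Lemma}[Theorem]{{\bf Lemma}}
\newtheorem{Proposition}[Theorem]{{\bf Proposition}}
\newtheorem{Algorithm}{{\bf Algorithm}}
\numberwithin{equation}{section}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Sharp error exponents for CUR-type decompositions]{Sharp error exponents for hybrid CUR-type decompositions in the Chebyshev norm}
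\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper determines how much entrywise accuracy is lost when a Tucker approximation of multilinear rank $(r,\ldots,r)$ has to keep original fibers in $t$ of its $d$ modes. Up to constants depending on $d$, the worst-case loss in the Chebyshev norm is $r^{\min\{t,d/2\}/2+O(1)}$, where the $O(1)$ term is at most $3/4$ in modulus. For the standard CUR-type format this replaces the classical factor $r^d$ by $r^{d/4+O(1)}$, and no fixed amount of oversampling improves the exponent. For matrices the loss is exactly $2r+1$. If the ranks of the remaining modes are unrestricted, we also find the exact rate of growth in $t$ for every entrywise $\ell_p$ norm. It is a maximal projection constant, and the growth is polynomial precisely when $p=2$ or $r\leq2$.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a matrix $A\in\R^{m\times n}$ differs from a matrix of rank $r$ by at most $\varepsilon$ in every entry. Then one can select $r$ columns $C$ and $r$ rows $R$ of $A$, and a middle factor $U$, such that
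\begin{equation}\label{skeleton}
\|A-CUR\|_\infty\leq(r+1)^2\varepsilon,
\end{equation}
see~\cite{Sch10,GT11}. Here $\|\cdot\|_\infty$ is the Chebyshev norm, the largest modulus of an entry. A factor linear in $r$ is available if more rows and columns are used~\cite{OZ18}. Bounds of this kind matter most for arrays of function values, because they control the uniform error of the resulting function approximation~\cite{DKS21}.

The analogue of CUR for a tensor of order $d$ is a Tucker approximation whose factor matrices consist of fibers of the tensor~\cite{OST08,Saibaba16,SWZ19}. In the Frobenius norm the squared errors of the modes add up, and the argument of~\cite{CK20} gives fibers that come within a factor $\sqrt{d(r+1)}$ of the best approximation. In the Chebyshev norm the known estimates multiply. A factor $O(r^3)$ is proved in~\cite{OST08} for $d=3$, and treating one mode after another leads to a factor of order $r^d$, see~\cite{Gor08} and~\cite[Section~1]{Sav14}. For tensor trains, exponential growth in $d$ can be avoided~\cite{Sav14,Osi19}. We know of no earlier result that decides whether it can be avoided in the Tucker format.

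\textbf{Motivation and results:}
Begovi\'{c} Kova\v{c}~\cite{BK22} proposed to weaken the dependence on $d$ by a hybrid format, in which only $t$ factor matrices consist of fibers and the others are free. Her analysis compares upper bounds in the Frobenius norm. It leaves open what the preservation of fibers in $t$ out of $d$ modes really costs.

Let $\kappa(r,t,d)$ be the worst-case ratio, in the Chebyshev norm, between the best hybrid error and the best unconstrained error at multilinear rank $(r,\ldots,r)$. We prove that, with some $c_d>0$,
\begin{equation}\label{main}
c_d\,r^{\frac12\min\{t,\lfloor d/2\rfloor\}}\leq\kappa(r,t,d)\leq5d\,r^{\frac12\min\{t,\lceil d/2\rceil\}+\frac12}.
\end{equation}
Thus each preserved mode costs a factor $\sqrt r$ until half of the modes are preserved, and then the cost stops growing. The powers of $r$ in~\eqref{main} differ by $\sqrt r$ for even $d$ and by at most $r$ for odd $d$. We do not close this gap for $d\geq3$.

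For $t=d$ we also prove the explicit lower bound $\frac12(r/64)^{\lfloor d/2\rfloor/2}-1$, and exponential growth in $d$ already for $r=3$. Both persist for any fixed number of fibers and any core. For $d=3,4$ our upper bound is $O(r^{3/2})$. For $d=2$ the factor in~\eqref{skeleton} can be replaced by $2r+1$, and by nothing smaller. Finally, if the free modes may have arbitrary ranks, we determine the exact cost per preserved mode in every entrywise $\ell_p$ norm. It follows that the additive behavior of the bounds in~\cite{BK22} is special to the Frobenius norm.

As in~\cite{Saibaba16,BK22}, the core may depend on the whole tensor. Our upper bounds therefore do not apply to methods that interpolate the core from a few entries. The lower bounds do.

Section~\ref{sec:preliminaries} fixes the notation. The upper bound is proved in Section~\ref{sec:algorithm} and the lower bounds in Section~\ref{sec:examples}. Section~\ref{sec:rate} deals with $\ell_p$ norms, and Section~\ref{sec:matrix} with matrices.

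\section{Preliminaries and notation}\label{sec:preliminaries}

All tensors are real and have order $d\geq2$. Fibers, unfoldings $A_{(j)}$, mode products $\times_j$ and multilinear rank are as in~\cite{KB09}, and $[n]=\{1,\ldots,n\}$. The symbol $\|\cdot\|_p$ always denotes the \emph{entrywise} $\ell_p$ norm, and $1/p+1/p'=1$. Operator norms carry no subscript.

For subspaces $L_j\subseteq\R^{n_j}$, the space $L_1\otimes\cdots\otimes L_d$ consists of the tensors whose mode-$j$ fibers lie in $L_j$ for every $j$. These are exactly the Tucker tensors with given factor matrices of ranges $L_j$ and an arbitrary core. Distances to a subspace $L$ of tensors will be estimated by duality,
\begin{equation}\label{duality}
\dist_p(\calB,L)=\max\{\langle\calY,\calB\rangle:\ \calY\perp L,\ \|\calY\|_{p'}\leq1\}.
\end{equation}

The \emph{factorization norm} $\gamma_2(E)$ of a matrix is the minimum, over all factorizations $E=FG$, of the largest Euclidean norm of a row of $F$ times the largest Euclidean norm of a column of $G$, see~\cite{LMSS07}. Clearly $\|E\|_\infty\leq\gamma_2(E)=\gamma_2(E^T)$.

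We need two classical facts. The first is the maximum volume principle. It follows from Cramer's rule, applied to a basis with the largest determinant in modulus.

\begin{Lemma}\label{lm:maxvol}
A compact set that spans a finite-dimensional space contains a basis in which every element of the set has all coordinates in $[-1,1]$.
\end{Lemma}

\begin{Lemma}[Kiefer and Wolfowitz~\cite{KW60}]\label{lm:KW}
Let $X\subseteq\R^n$ be a subspace of dimension $\rho$. There are weights $w_i\geq0$ with sum $\rho$ and a matrix $V\in\R^{n\times\rho}$ with range $X$ such that $V^T\diag(w)V=I$ and every row of $V$ has Euclidean norm at most $1$.
\end{Lemma}

We also use the fact that if matrices of rank at most $\rho$ converge to a matrix of rank $\rho$, then their ranges converge to its range.

\subsection{Hybrid approximations}

Fix ranks $r_1,\ldots,r_d$ and $1\leq t\leq d$. A \emph{hybrid approximation} of $\calA$ is a tensor
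\begin{equation}\label{hybrid}
\hat{\calA}=\calS\times_1C_1\cdots\times_tC_t\times_{t+1}U_{t+1}\cdots\times_dU_d,
\end{equation}
where $C_j$ consists of at most $r_j$ mode-$j$ fibers of $\calA$, $U_j$ is any matrix with at most $r_j$ columns, and $\calS$ is arbitrary. Let $h(\calA)$ be the infimum of the errors of such approximations. Let $\varepsilon(\calA)$ be the distance from $\calA$ to the closed set of tensors of multilinear rank at most $(r_1,\ldots,r_d)$.

Unless stated otherwise, all ranks equal $r$ and errors are measured in the Chebyshev norm. Then $\kappa(r,t,d)$ is the smallest constant such that
$$h(\calA)\leq\kappa(r,t,d)\,\varepsilon(\calA)$$
for all tensors of order $d$ and of any size. It is at least $1$ and nondecreasing in $t$. It is also nondecreasing in $d$, since one can append modes of size one.

\section{Hybrid algorithm in the Chebyshev norm}\label{sec:algorithm}

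Algorithm~\ref{alg} turns an arbitrary Tucker approximation $\calB$ of $\calA$ into a hybrid one. The positions of the fibers come from the maximum volume principle, as in~\cite{OST08}. All of them are read off the same tensor $\calB$, and the core is fitted only at the end, by a linear program.

\begin{Algorithm}\label{alg}
\hrule\vspace{1ex}
\emph{Hybrid approximation in the Chebyshev norm}
\vspace{0.5ex}\hrule\vspace{0.5ex}
\begin{algorithmic}
\State Input: $\calA$, $t$, and $\calB$ of multilinear rank at most $(r,\ldots,r)$.
\For{$j=1,\ldots,t$}
\State Apply Lemma~\ref{lm:maxvol} to the columns of $B_{(j)}$.
\State Let $C_j$ contain the columns of $A_{(j)}$ at the selected positions.
\EndFor
\State For $j>t$, let $U_j$ contain a basis of $\range(B_{(j)})$.
\State Choose $\calS$ in~\eqref{hybrid} to minimize $\|\calA-\hat{\calA}\|_\infty$.
\end{algorithmic}
\hrule
\end{Algorithm}

\subsection{Error analysis}

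If $\calA=\calB$, the output is exact. Otherwise we scale so that $\|\calA-\calB\|_\infty=1$. For $j\leq t$, Lemma~\ref{lm:maxvol} then gives
\begin{equation}\label{CNZ}
B_{(j)}=(C_j+N_j)Z_j,\qquad\|N_j\|_\infty\leq1,\quad\|Z_j\|_\infty\leq1,
\end{equation}
where $N_j$ has at most $r$ columns.

We will pass to Euclidean norms, in which the errors of the modes add up. This passage costs $\sqrt r$ per mode. The next lemma allows us to pay for only half of the modes, because it combines two groups of modes without any further factor.

\begin{Lemma}\label{lm:two}
Let $L\subseteq\R^m$ and $L'\subseteq\R^n$ be subspaces and $B,E,E'\in\R^{m\times n}$. If the columns of $B-E$ lie in $L$ and the rows of $B-E'$ lie in $L'$, then
$$\dist_\infty(B,L\otimes L')\leq\gamma_2(E)+\gamma_2(E').$$
\end{Lemma}

\begin{proof}
Let $Y\perp L\otimes L'$ and $\|Y\|_1=1$. Set $\alpha_i=\sum_k|y_{ik}|$ and $\beta_k=\sum_i|y_{ik}|$, and write
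$$Y=DWD',\qquad D=\diag(\sqrt{\alpha_i}),\quad D'=\diag(\sqrt{\beta_k}),$$
with $w_{ik}=0$ whenever $y_{ik}=0$. Summing over the support of $Y$, we have
$$|u^TWv|\leq\Big(\sum|y_{ik}|\frac{u_i^2}{\alpha_i}\Big)^{1/2}\Big(\sum|y_{ik}|\frac{v_k^2}{\beta_k}\Big)^{1/2}\leq\|u\|_2\|v\|_2.$$
Hence $W$ has spectral norm at most $1$.

Let $\Pi$ be the orthogonal projection onto $DL$, and split $Y$ into
$$Y_1=D(I-\Pi)WD',\qquad Y_2=D\Pi WD'.$$
The columns of $Y_1$ are orthogonal to $L$. For $\ell'\in L'$ the vector $WD'\ell'$ is orthogonal to $DL$, because $Y\perp L\otimes L'$. Therefore $Y_2\ell'=0$, that is, the rows of $Y_2$ are orthogonal to $L'$. It follows that
$$\langle Y,B\rangle=\langle Y_1,E\rangle+\langle Y_2,E'\rangle.$$

If $W_0$ has spectral norm at most $1$ and $E=FG$ is an optimal factorization, then
$$\langle DW_0D',E\rangle=\langle(DF)^TW_0,\,GD'\rangle\leq\|DF\|_2\|GD'\|_2\leq\gamma_2(E),$$
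since $\sum\alpha_i=\sum\beta_k=1$. We apply this to both terms and use~\eqref{duality}.
\end{proof}

\begin{Theorem}\label{tm:upper}
Let $s=\min\{t,\lceil d/2\rceil\}$. The output of Algorithm~\ref{alg} satisfies
$$\|\calA-\hat{\calA}\|_\infty\leq\big(1+4s\,r^{(s+1)/2}\big)\|\calA-\calB\|_\infty.$$
In particular, the upper bound in~\eqref{main} holds.
\end{Theorem}

\begin{proof}
Let $X_j=\range(B_{(j)})$. Set $L_j=\range(C_j)$ for $j\leq t$, and $L_j=X_j$, $N_j=0$ for $j>t$. Under the scaling above, it suffices to show that
\begin{equation}\label{goal}
\dist_\infty(\calB,L_1\otimes\cdots\otimes L_d)\leq2\sqrt e\,s\,r^{(s+1)/2}.
\end{equation}

Let $w^{(j)}$ and $V_j$ be given by Lemma~\ref{lm:KW} for $X_j$, and put
$$G_j=\big[\,V_j\ \ (sr)^{-1/2}N_j\,\big].$$
The range $\tilde X_j$ of $G_j$ contains $X_j$ and $L_j$. We equip it with the Euclidean norm $|x|_j=\min\{\|z\|_2:G_jz=x\}$, and denote by $\Pi_j$ the orthogonal projection of $\tilde X_j$ onto $L_j$ in this norm. Three properties hold.
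\begin{itemize}
\item[(i)] Each coordinate functional $x\mapsto x_i$ has norm at most $\sqrt{1+1/s}$ on $\tilde X_j$, since this bounds the norms of the rows of $G_j$.
\item[(ii)] For $x=V_jz\in X_j$ we have $|x|_j^2\leq\|z\|_2^2=\sum_iw^{(j)}_ix_i^2$.
\item[(iii)] Each mode-$j$ fiber $b$ of $\calB$ satisfies $|b-\Pi_jb|_j^2\leq sr^2$. For $j>t$ the left-hand side is zero. For $j\leq t$, relation~\eqref{CNZ} gives $b=C_jz+N_jz$ with $\|z\|_2^2\leq r$, and $|N_jz|_j^2\leq sr\|z\|_2^2$.
\end{itemize}

Let $J$ be a nonempty set of at most $s$ modes. Unfold $\calB$ into a matrix $B_J$ whose rows are indexed by the modes in $J$. A column $\beta$ of $B_J$ belongs to $\bigotimes_{j\in J}X_j$, and hence to the Euclidean tensor product $\bigotimes_{j\in J}\tilde X_j$, whose norm we denote by $|\cdot|$. Let $\Pi_J=\bigotimes_{j\in J}\Pi_j$. The usual inequality for commuting orthogonal projections~\cite[Lemma~2.1]{Saibaba16} reads
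$$|\beta-\Pi_J\beta|^2\leq\sum_{j\in J}|\beta-\beta\times_j\Pi_j|^2.$$
In every mode $k\in J\setminus\{j\}$ the fibers of $\beta-\beta\times_j\Pi_j$ still lie in $X_k$. Inequalities between positive semidefinite forms are preserved by tensor products, so we may apply (ii) in all these modes. This bounds the $j$th term by a weighted sum of the numbers $|b-\Pi_jb|_j^2$ over the mode-$j$ fibers $b$ of $\beta$, with total weight at most $r^{s-1}$. By (iii),
$$|\beta-\Pi_J\beta|^2\leq s\cdot r^{s-1}\cdot sr^2=s^2r^{s+1}.$$
By (i), evaluation of an entry is a functional of norm at most $(1+1/s)^{s/2}\leq\sqrt e$. Writing these functionals and the columns of $E_J=B_J-\Pi_JB_J$ in an orthonormal basis, we get
\begin{equation}\label{gammaJ}
\gamma_2(E_J)\leq\sqrt e\,s\,r^{(s+1)/2}.
\end{equation}
The columns of $B_J-E_J$ lie in $\bigotimes_{j\in J}L_j$.

If $s=t$, take $J=[t]$. Then $\Pi_JB_J$ is the unfolding of a tensor in $L_1\otimes\cdots\otimes L_d$, and~\eqref{goal} follows from $\|E_J\|_\infty\leq\gamma_2(E_J)$. Otherwise $s=\lceil d/2\rceil<d$, and~\eqref{gammaJ} holds both for $J=[s]$ and for its complement $J'$. Lemma~\ref{lm:two} with $E=E_J$ and $E'=E_{J'}^T$ now gives~\eqref{goal}.
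\end{proof}

\section{Extremal examples}\label{sec:examples}

Our examples start from tensors that are close to given subspaces in each mode separately, but far from the tensor product of these subspaces. Related questions have been studied for best approximation of functions of two variables~\cite{Tem81} and, in the Hamming metric, for tensor products of codes~\cite{Val05}.

\subsection{Fibers in all modes}

We first show that a small perturbation can hide from the selected fibers every direction outside a given subspace.

Let each mode be indexed by $[n]\times[N]$, and call the sets $\{x\}\times[N]$ \emph{classes}. For $\calB\in\R^{n\times\cdots\times n}$, let $\tilde{\calB}$ be the tensor obtained by repeating every index $N$ times. It has the same multilinear rank as $\calB$. A tensor $\calE$ with entries $\pm1$ is called \emph{$c$-universal} if, in every mode, any $c$ fibers at distinct positions display all $2^c$ sign patterns within every class. For independent random signs this fails with probability at most
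$$d\,(nN)^{(d-1)c}\,n\,2^c(1-2^{-c})^N.$$
Thus $c$-universal tensors exist for all large $N$.

\begin{Lemma}\label{lm:noise}
Suppose that every fiber of $\calB\in\R^{n\times\cdots\times n}$ is within Chebyshev distance $\delta$ of a subspace $L\subseteq\R^n$. Let $\calA=\tilde{\calB}+\delta\calE$, where $\calE$ is $c$-universal. If every factor matrix of a Tucker tensor $\hat{\calA}$ consists of at most $c$ fibers of $\calA$ in the corresponding mode, then
$$\|\calA-\hat{\calA}\|_\infty\geq\dist_\infty(\calB,L^{\otimes d})-\delta.$$
\end{Lemma}

\begin{proof}
The distinct fibers selected in mode $j$ have the form $\tilde b_k+\delta e_k$. Here $e_k$ is a fiber of $\calE$, and $b_k=\ell_k+\delta f_k$ with $\ell_k\in L$ and $\|f_k\|_\infty\leq1$. For each $x\in[n]$, the vector $(-f_k(x))_k$ is a convex combination of sign patterns, and all of these occur in class $x$. Hence there is a row-stochastic matrix $M_j$, with row $x$ supported on class $x$, such that $M_je_k=-f_k$ for all $k$. It maps the selected fibers to the vectors $\ell_k$.

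Multiplication by $M_1,\ldots,M_d$ in the respective modes does not increase the Chebyshev norm. It maps $\tilde{\calB}$ to $\calB$, and $\hat{\calA}$ into $L^{\otimes d}$. Therefore
$$\dist_\infty(\calB,L^{\otimes d})\leq\|\tilde{\calB}-\hat{\calA}\|_\infty\leq\delta+\|\calA-\hat{\calA}\|_\infty.\qedhere$$
\end{proof}

\begin{Theorem}\label{tm:all}
Let $c\geq r\geq3$ and $d\geq2$. There is a tensor $\calA$ of order $d$ with $\varepsilon(\calA)\leq1$ such that every Tucker approximation built from at most $c$ fibers of $\calA$ in each mode has Chebyshev error at least
$$\max\Big\{\frac12\Big(\frac r{64}\Big)^{\lfloor d/2\rfloor/2},\ 2^{\lfloor d/20\rfloor}\Big\}-1.$$
In particular, this is a lower bound for $\kappa(r,d,d)$.
\end{Theorem}

\begin{proof}
We apply Lemma~\ref{lm:noise} twice with $n\leq r$, so that $\varepsilon(\calA)\leq\delta$, and then divide $\calA$ by $\delta$.

\emph{First bound.} We may assume that $r\geq64$ and $d=2k$, since a mode of size one can be appended. Choose $q=2^b$ with $r/4<q\leq r/2$. Let $H=q^{-1/2}\big((-1)^{\xi\cdot x}\big)_{\xi,x\in\F_2^b}$ be the orthogonal Walsh--Hadamard matrix, and set
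$$L=\{(u,Hu):u\in\R^q\}\subseteq\R^{2q}.$$

Let $K\subseteq(\F_2^b)^d$ be the solution space of $bk$ independent, uniformly random homogeneous linear equations over $\F_2$. Then $|K|\geq q^k$, and a given nonzero word lies in $K$ with probability $q^{-k}$. For $J\subseteq[d]$ with $|J|=k$, let $K_J$ be the subspace of words of $K$ supported on $J$. The expectation of $\sum_J(|K_J|-1)$ is less than $\binom{2k}k$. We can therefore fix $K$ with $|K_J|\leq4^k$ for all such $J$.

Let $\calW$ be the indicator tensor of $K$. For $J\subseteq[d]$, let $\calW_J$ be $\calW$ multiplied by $H$ in the modes in $J$. If $|J|=k$, an entry of $\calW_J$ is a sum of at most $|K_J|$ terms $\pm q^{-k/2}$. Thus
$$\|\calW_J\|_\infty\leq4^kq^{-k/2}\leq(64/r)^{k/2}=:\delta\qquad\text{for }|J|=k.$$
Also, $\calW_{[d]}$ is $|K|q^{-k}$ times the indicator of $K^\perp$, so $\|\calW_{[d]}\|_1=q^k\leq|K|$.

A tensor in $(\R^q\oplus\R^q)^{\otimes d}$ consists of blocks indexed by the set $J$ of modes in which the second summand is taken. Let $\calB$ have blocks $\calW_J$ for $|J|<k$ and zero blocks otherwise. A mode-$j$ fiber passes through two blocks $J$ and $J\cup\{j\}$, and it lies in $L$ unless $|J|=k-1$. In that case it equals $(u,0)$, where $Hu$ is a fiber of $\calW_{J\cup\{j\}}$. So every fiber is within $\delta$ of $L$.

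Let $\calY$ have only two nonzero blocks, $\calW$ at $J=\emptyset$ and $-\calW_{[d]}$ at $J=[d]$. Since $H$ is orthogonal, $\calY\perp L^{\otimes d}$. Moreover, $\langle\calY,\calB\rangle=|K|$ and $\|\calY\|_1\leq2|K|$. By~\eqref{duality}, $\dist_\infty(\calB,L^{\otimes d})\geq1/2$, which gives the first bound.

\emph{Second bound.} We may assume that $m=\lfloor d/20\rfloor\geq1$. Let $L\subseteq\R^3$ be the plane of vectors with sum zero. A Hamming ball of radius $2m$ in $[3]^d$ has at most
$$\sum_{i\leq2m}\binom di2^i\leq18^{d/10}\Big(1+\frac2{18}\Big)^d<\Big(\frac32\Big)^d$$
points. A greedy choice thus gives a set $K\subseteq[3]^d$ with $|K|>2^d$ and pairwise distances greater than $2m$. As $\dim L^{\otimes d}=2^d$, some nonzero $\calY\perp L^{\otimes d}$ is supported on $K$.

Put $\calB(x)=(-1/2)^i\operatorname{sign}\calY(y)$ if $x$ is at distance $i<m$ from some $y\in K$, and $\calB(x)=0$ otherwise. Then $\langle\calY,\calB\rangle=\|\calY\|_1$, so $\dist_\infty(\calB,L^{\otimes d})\geq1$. A fiber meets at most one of these balls. If it is contained in the ball, it is a multiple of a permutation of $(1,-\frac12,-\frac12)$. If it meets the ball without being contained in it, it differs from such a multiple in two entries of modulus at most $2^{-m}$. We can take $\delta=2^{-m}$.
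\end{proof}

\subsection{Fibers in some of the modes}

Now the free factor matrices have to be controlled as well. We pin them down by appending a very large block. The following lemma holds for arbitrary ranks $r_j$ and in every $\ell_p$ norm.

\begin{Lemma}\label{lm:force}
Let $L_j\subseteq\R^{n_j}$ be subspaces, and let $k$ be a mode such that $k\leq t$ or $L_k=\R^{n_k}$. Let $\calA_\mu$ be the concatenation along mode $k$ of $\calA_0\in\R^{n_1\times\cdots\times n_d}$ and $\mu\calD$. Assume that
\begin{itemize}
\item[(a)] for $j\leq t$, the mode-$j$ fibers of $\calA_0$ lie in $L_j$, and so do those of $\calD$ if $j\neq k$;
\item[(b)] for $j>t$, $j\neq k$, the mode-$j$ fibers of $\calD$ span $L_j$, and $\dim L_j=r_j$.
\end{itemize}
Then $\liminf_{\mu\to\infty}h(\calA_\mu)\geq\dist_p(\calA_0,L_1\otimes\cdots\otimes L_d)$.
\end{Lemma}

\begin{proof}
Assume that the lower limit is finite. Take a sequence $\mu\to\infty$ and hybrid approximations $\hat{\calA}_\mu$ whose errors tend to it. The blocks $\calZ_\mu$ of $\hat{\calA}_\mu$ that correspond to $\calA_0$ are bounded, so we may assume that $\calZ_\mu\to\calZ$. By (a), the mode-$j$ fibers of $\calZ_\mu$ lie in $L_j$ for $j\leq t$.

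Let $j>t$, $j\neq k$. The tensors $\hat{\calA}_\mu/\mu$ converge to the concatenation of $0$ and $\calD$. Their mode-$j$ unfoldings have rank at most $r_j$, so by (b) the ranges of these unfoldings converge to $L_j$. Hence $\calZ\in L_1\otimes\cdots\otimes L_d$, and the limit of the errors is at least $\|\calA_0-\calZ\|_p$.
\end{proof}

\begin{Theorem}\label{tm:some}
For every $s\geq1$ there is $c_s>0$ such that $\kappa(r,s,2s)\geq c_sr^{s/2}$ for all $r$.
\end{Theorem}

\begin{proof}
The case $s=1$ is contained in Theorem~\ref{tm:matrix} below, so let $s\geq2$. Since $\kappa\geq1$, we may assume that $r$ is large in terms of $s$. Let $q$ be the largest power of two with $(2s+2)q^2<r$, so that $q^2\geq r/(8s+8)$.

Let $\Gamma=\{0,1,\ldots,2s+1\}$. A letter $a\in\Gamma$ is the \emph{majority} of a word $g\in\Gamma^{2s}$ if it occurs in $g$ more than $s$ times. A word without a majority is \emph{balanced}.

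\emph{Step 1: blocks that are small for balanced words.}
Fix distinct $\theta_a\in\F_q$, $a\in\Gamma$, and put $D_g=\diag(\theta_{g_1},\ldots,\theta_{g_{2s}})$. For balanced $g$, the determinant $\det[\,M\ \ D_gM\,]$ is a nonzero polynomial in the entries of $M\in\F_q^{2s\times s}$. Indeed, sort the positions by their letters and pair the $i$th with the $(i+s)$th. Paired letters differ, so the determinant is nonzero when the columns of $M$ are the indicators of the pairs.

For large $r$, the product of these polynomials has degree less than $q$, and hence it is nonzero at some $M$. The $s$-dimensional space $K=\range(M)$ then satisfies
\begin{equation}\label{generic}
x\in K,\ D_gx\in K\ \Longrightarrow\ x=0,\qquad\text{for balanced }g.
\end{equation}

Let $\chi:\F_q\to\{\pm1\}$ be a nontrivial additive character. For $a\in\Gamma$ define an orthogonal matrix, indexed by $\F_q^2$, by
$$H_a\big((\xi,\zeta),(x,y)\big)=q^{-1}\chi(\xi x+\zeta y+\theta_axy).$$
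Let $\calW$ be the tensor of order $2s$ whose entry at $((x_1,y_1),\ldots,(x_{2s},y_{2s}))$ is $1$ if $x\in K$ and $y\in K^\perp$, and $0$ otherwise. Put $\calW_g=\calW\times_1H_{g_1}\cdots\times_{2s}H_{g_{2s}}$. Summing first over $y\in K^\perp$, we find
$$\calW_g(\xi,\zeta)=q^{-s}\sum_{x\in K:\ \zeta+D_gx\in K}\chi(\xi\cdot x).$$
If $g$ is balanced, the sum has at most one term by~\eqref{generic}, so $\|\calW_g\|_\infty\leq q^{-s}$. If $g$ is constant, $\calW_g$ is the indicator of $\{\xi\in K^\perp,\ \zeta\in K\}$.

For $f:\Gamma^{2s}\to\R$, let $\calT(f)$ be the tensor with blocks $f(g)\calW_g$. Each of its modes has size $(2s+2)q^2$. If $f$ is an affine function of $g_j$ whenever the other letters are fixed, then the mode-$j$ fibers of $\calT(f)$ lie in the $2q^2$-dimensional space
$$L=\big\{\big(H_a(u+au')\big)_{a\in\Gamma}:\ u,u'\in\R^{q^2}\big\}.$$

\emph{Step 2: the coefficients.}
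We construct $f$, depending only on $s$, that is affine in each of $g_1,\ldots,g_s$ and equals $(-1)^a$ on every word with majority $a$.

Fix $g_{s+1},\ldots,g_{2s}$, and let the letter $a$ occur $m_a$ times among them. Since $\sum m_a=s$, Hermite interpolation gives a real polynomial $\varphi$ of degree less than $s$ such that $(z-a)^{m_a}$ divides $\varphi(z)-(-1)^a$ for every $a$. As a function of $g_1,\ldots,g_s$, let $f$ be the blossom of $\varphi$, that is, the unique symmetric multi-affine function with diagonal $\varphi$, see~\cite{Ram89}. By uniqueness, for every $a$,
$$f(g)=\sum_{i=0}^s\binom si^{-1}\frac{\varphi^{(i)}(a)}{i!}\,\sigma_i(g_1-a,\ldots,g_s-a),$$
where $\sigma_i$ is the $i$th elementary symmetric polynomial. If $a$ is the majority of $g$, then fewer than $m_a$ of the letters $g_1,\ldots,g_s$ differ from $a$. So $m_a\geq1$, and the terms with $i\geq m_a$ vanish. The terms with $1\leq i<m_a$ vanish by the choice of $\varphi$. Hence $f(g)=\varphi(a)=(-1)^a$.

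Let $f'$ be obtained from $f$ by exchanging the two halves of the word, and set $\calA_0=\calT(f)$, $\calB_0=\calT(f')$. The fibers of $\calA_0$ in the first $s$ modes lie in $L$, and so do the fibers of $\calB_0$ in the last $s$ modes. Since $f$ and $f'$ differ only on balanced words,
\begin{equation}\label{close}
\|\calA_0-\calB_0\|_\infty\leq2\|f\|_\infty\,q^{-s}.
\end{equation}

\emph{Step 3: the distance.}
Let $\calY=\calT(\psi)$, where $\psi(a,\ldots,a)=(-1)^a\binom{2s+1}a$ and $\psi$ vanishes on nonconstant words. The inner product of $\calY$ with a tensor product of vectors from $L$ has the form
$$\sum_{a=0}^{2s+1}(-1)^a\binom{2s+1}a\Big\langle\calW,\bigotimes_{j=1}^{2s}(u_j+au_j')\Big\rangle.$$
This is a finite difference of order $2s+1$ of a polynomial of degree at most $2s$, so it is zero. The blocks $\calW_g$ of constant words are indicators, so $\langle\calY,\calA_0\rangle=\|\calY\|_1$. Therefore $\dist_\infty(\calA_0,L^{\otimes2s})\geq1$.

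\emph{Step 4: the free modes.}
Pad $\calA_0$, $\calB_0$ and $\calY$ with $r-2q^2$ zero slices in each of the last $s$ modes. Set $L_j=L$ for $j\leq s$ and $L_j=L\oplus\R^{r-2q^2}$ for $j>s$. The padded $\calY$ shows that the distance from $\calA_0$ to $L_1\otimes\cdots\otimes L_{2s}$ is still at least $1$.

Take $0\neq\ell\in L$ and a basis $v_1,\ldots,v_r$ of $L_{2s}$. Append to both $\calA_0$ and $\calB_0$, along mode $1$, the single slice $\mu\calD$ with
$$\calD=\ell^{\otimes(s-1)}\otimes\sum_{i=1}^rv_i^{\otimes s}.$$
The resulting tensor $\calB_\mu$ has multilinear rank at most $(r,\ldots,r)$, because its first $s$ modes have size at most $r$ and its other fibers lie in $L_j$. By~\eqref{close}, $\varepsilon(\calA_\mu)\leq2\|f\|_\infty q^{-s}$. Since $s\geq2$, the mode-$j$ fibers of $\calD$ span $L_j$ for $j>s$. Lemma~\ref{lm:force} with $k=1$ and $t=s$ gives $\liminf h(\calA_\mu)\geq1$. Hence $\kappa(r,s,2s)\geq q^s/(2\|f\|_\infty)$.
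\end{proof}

Taking $s=\min\{t,\lfloor d/2\rfloor\}$ and using the monotonicity of $\kappa$, we obtain the lower bound in~\eqref{main}.

\section{Exact growth rate in entrywise norms}\label{sec:rate}

In this section errors are measured in $\|\cdot\|_p$, $1\leq p\leq\infty$. We keep $r_1=\cdots=r_t=r$, but allow the order $d\geq t$ and the ranks of the free modes to be arbitrary. Let $\kappa_p^*(r,t)$ be the smallest constant such that $h(\calA)\leq\kappa_p^*(r,t)\,\varepsilon(\calA)$ in all these cases.

For subspaces $L\subseteq X\subseteq\ell_p^n$, let $\lambda(L,X)$ be the smallest norm of a projection from $X$ onto $L$. Define
$$\Lambda_p(r)=\sup\{\lambda(L,X):\ L\subseteq X\subseteq\ell_p^n,\ \dim X\leq r,\ n\geq1\}.$$

\begin{Theorem}\label{tm:rate}
With $\Lambda=\Lambda_p(r)$,
$$\Lambda^t\leq\kappa_p^*(r,t)\leq1+11r^2\Big(\sum_{j=1}^t\Lambda^{j/2}\Big)^2.$$
Thus, for fixed $p$ and $r$, $\kappa_p^*(r,t)=\Theta(\Lambda^t)$ if $\Lambda>1$, and $\kappa_p^*(r,t)=O(t^2)$ if $\Lambda=1$.
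\end{Theorem}

\begin{proof}
\emph{Upper bound.} Let $\calB$ be a best Tucker approximation, scaled so that $\|\calA-\calB\|_p=1$, and let $X_j=\range(B_{(j)})$. We claim that for $j\leq t$ and $0<\eta\leq1$ there is a linear map $T_j$, from $X_j$ into the span of at most $r$ mode-$j$ fibers of $\calA$, such that
\begin{equation}\label{Tj}
\|T_j\|\leq(1+\eta)\Lambda,\qquad\|\calB-\calB\times_jT_j\|_p\leq4\Lambda r^2/\eta.
\end{equation}

Let $a_i$ and $b_i$ be the mode-$j$ fibers of $\calA$ and $\calB$. Choose positive $w_i\geq\|a_i-b_i\|_p$ with $\|w\|_p\leq4/3$. Apply Lemma~\ref{lm:maxvol} to the set
$$\{b_i/w_i\}_i\cup\{x\in X_j:\|x\|_p\leq r/\eta\}.$$
Order the resulting basis $(v_l)$ so that $v_1,\ldots,v_k$ come from the first part and the other vectors from the ball. The coordinate functionals satisfy $|f_l(x)|\leq\eta\|x\|_p/r$. For $l\leq k$ there is $\nu_l$ with $\|\nu_l\|_p\leq1$ such that $v_l+\nu_l$ is a multiple of a fiber of $\calA$.

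Let $\Delta x=\sum_{l\leq k}f_l(x)\nu_l$, so that $\|\Delta\|\leq\eta$. Let $P$ be a projection from $X_j$ onto the span of $v_1,\ldots,v_k$ with $\|P\|\leq\Lambda$. Then $T_j=(I+\Delta)P$ has the required range and norm. Split $b_i/w_i=\ell+u$ according to the two parts of the basis. We have $\|\Delta\ell\|_p\leq k$ and $\|u\|_p\leq(r-k)r/\eta$, so
$$\|(I-T_j)(\ell+u)\|_p\leq k+3\Lambda(r-k)r/\eta\leq3\Lambda r^2/\eta.$$
Multiplying by $w_i$ and taking the $\ell_p$ norm over $i$ proves~\eqref{Tj}.

Use~\eqref{Tj} with $\eta_j=\Lambda^{j/2}/\sum_{i\leq t}\Lambda^{i/2}$, so that $\prod(1+\eta_j)\leq e$. The tensor $\hat{\calA}=\calB\times_1T_1\cdots\times_tT_t$ is a hybrid approximation, and
$$\calB-\hat{\calA}=\sum_{j=1}^t(\calB-\calB\times_jT_j)\times_1T_1\cdots\times_{j-1}T_{j-1}.$$
Each $T_i$ acts here on fibers that lie in $X_i$. Hence
$$\|\calB-\hat{\calA}\|_p\leq4er^2\sum_{j=1}^t\frac{\Lambda^j}{\eta_j}\leq11r^2\Big(\sum_{j=1}^t\Lambda^{j/2}\Big)^2.$$

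\emph{Lower bound.} Since $\kappa_p^*\geq1$, it suffices to consider $L\subseteq X\subseteq\ell_p^n$ with $\dim X\leq r$ and $\lambda=\lambda(L,X)>1$. Let $P$ be a minimal projection. We use the standard dual certificate of minimality, the Chalmers--Metcalf operator~\cite{CM92}.

By the Hahn--Banach theorem, there is a functional of norm one on the operators $Q:X\to\ell_p^n$ that takes the value $\lambda$ at $P$ and vanishes whenever $QX\subseteq L$ and $QL=0$. Like every functional of norm one, it is a convex combination $Q\mapsto\sum\alpha_iy_i^TQx_i$ with $\alpha_i>0$, $x_i\in X$ and $\|x_i\|_p,\|y_i\|_{p'}\leq1$. Let $G$ and $Y$ have columns $\alpha_i^{1/p}x_i$ and $\alpha_i^{1/p'}y_i$. Then
\begin{equation}\label{CM}
\|G\|_p\leq1,\quad\|Y\|_{p'}\leq1,\quad\langle Y,PG\rangle=\lambda,\quad GY^TL\subseteq L.
\end{equation}
For the last relation take $Qx=f(x)\ell$, where $\ell\in L$ and $f$ vanishes on $L$. This gives $f(GY^T\ell)=0$.

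Using Kronecker powers, set
$$A_0=(PG)^{\otimes t},\qquad B_0=(PG)^{\otimes t}-G^{\otimes t},$$
and let $V$ be the row space of $B_0$. We have $\|A_0-B_0\|_p\leq1<\lambda^t\leq\|A_0\|_p$, so $V\neq0$. By~\eqref{CM}, $B_0(Y^{\otimes t})^Tz=0$ for all $z\in L^{\otimes t}$. This says that $Y^{\otimes t}\perp L^{\otimes t}\otimes V$. Therefore
$$\dist_p(A_0,L^{\otimes t}\otimes V)\geq\langle Y^{\otimes t},A_0\rangle=\lambda^t.$$

Regard $A_0$ and $B_0$ as tensors of order $t+2$, with the column index as mode $t+1$ and a last mode of size one. Along the last mode append to both the block $\mu\sum_i\ell^{\otimes t}\otimes v_i\otimes e_i$, where $0\neq\ell\in L$, $(v_i)$ is a basis of $V$, and $e_i$ are unit vectors. With $r_{t+1}=\dim V$ and $r_{t+2}=1+\dim V$, the tensor $\calB_\mu$ shows that $\varepsilon(\calA_\mu)\leq1$. Lemma~\ref{lm:force} with $k=t+2$ gives $\liminf h(\calA_\mu)\geq\lambda^t$.
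\end{proof}

The size of $\Lambda_p(r)$ follows from classical results, compare~\cite{KLL83}. We include the short argument.

\begin{Proposition}\label{prop:Lambda}
We have $\Lambda_p(r)=1$ if and only if $p=2$ or $r\leq2$. With $\tau=|1/2-1/p|$ we have $\Lambda_p(r)\leq(1+r^\tau)/2$. If $r$ is a power of $4$, then $\Lambda_p(r)\geq r^\tau(1+r^{-1/2})/2$.
\end{Proposition}

\begin{proof}
A line, and any subspace of a Euclidean space, admits a projection of norm at most one. By Kakutani's theorem~\cite{Kak39}, a three-dimensional real normed space in which every plane admits such a projection is Euclidean. Applied to $\ell_p^3$, this proves the first claim.

By Lewis' theorem~\cite{Lew78}, a subspace $X\subseteq\ell_p^n$ of dimension at most $r$ carries a Euclidean norm with $|x|\leq\|x\|_p\leq r^\tau|x|$. For an orthogonal projection $P$ in this norm, $2P-I$ is a Euclidean isometry. So $\|2P-I\|\leq r^\tau$ and $\|P\|\leq(1+r^\tau)/2$.

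For $r=4^b$, let $H$ be the $b$th Kronecker power of $I_4-\frac12\mathbf1\mathbf1^T$. It is symmetric and orthogonal, with entries $\pm r^{-1/2}$ and trace $\sqrt r$. Any projection $P$ onto its eigenspace for the eigenvalue $1$ satisfies $\langle H,P\rangle=\operatorname{tr}P=(r+\sqrt r)/2$. H\"older's inequality, applied to the columns of $P$ if $p\leq2$ and to its rows if $p\geq2$, gives $\langle H,P\rangle\leq r^{1-\tau}\|P\|$.
\end{proof}

For example, if $p\in\{1,\infty\}$ and $r\geq4$ is a power of $4$, then $\kappa_p^*(r,t)$ has exact order $((1+\sqrt r)/2)^t$. Theorem~\ref{tm:rate} also gives $\kappa(r,d,d)\leq1+44d^2$ for $r\leq2$. Together with Theorem~\ref{tm:all}, this shows that the loss of the standard CUR-type format in the Chebyshev norm is exponential in $d$ exactly when $r\geq3$.

\section{Matrix case}\label{sec:matrix}

For $d=2$, the hybrid approximations with $t=1$ and $t=2$ are the CX and CUR approximations. Here the constants can be computed exactly. The factor $r+1$ for column selection is known, see~\cite{CGKLPW17} and, for sharpness, \cite{DWZZR19}. We include it because it comes out of the same proof.

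\begin{Theorem}\label{tm:matrix}
For every $r\geq1$,
$$\kappa(r,1,2)=r+1,\qquad\kappa(r,2,2)=2r+1.$$
\end{Theorem}

\begin{proof}
In~\eqref{CNZ}, the rows of $N_j$ and the columns of $Z_j$ have Euclidean norm at most $\sqrt r$. Thus $\gamma_2(N_jZ_j)\leq r$, and $\|A-C_1Z_1\|_\infty\leq1+r$. Lemma~\ref{lm:two}, with $E=N_1Z_1$ and $E'=(N_2Z_2)^T$, gives a matrix $U$ with $\|A-C_1UC_2^T\|_\infty\leq1+2r$.

For the lower bounds, let $B=I_{r+1}-\frac1{r+1}\mathbf1\mathbf1^T$. This symmetric matrix has rank $r$, its columns sum to zero, and any $r$ of them are independent. Let $A_\mu=\mu\tilde B+E$, where $E$ is $(r+1)$-universal. Then $\varepsilon(A_\mu)\leq1$. Take a sequence $\mu\to\infty$ and hybrid approximations $\hat A_\mu$ with errors $h(A_\mu)+o(1)$. Passing to a subsequence, we may assume that the selected indices are fixed and that $A_\mu-\hat A_\mu\to F$.

Let $C_\mu=A_\mu(:,J)$ contain the selected columns. Since $\hat A_\mu/\mu\to\tilde B$, we have $|J|=r$, and the range of $C_\mu$ converges to that of $\tilde B$. If two selected columns belonged to the same class, their difference would be independent of $\mu$, and so it would lie in the range of $\tilde B$. It would then be constant on classes, contrary to universality. Hence $J$ meets $r$ different classes and omits one.

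Let $y$ belong to the omitted class, and write $\hat A_\mu(:,y)=C_\mu z_\mu$. Dividing by $\mu$ shows that $z_\mu\to-\mathbf1$. In the difference of two rows from the same class the term $\mu\tilde B$ cancels. In the limit we find that
\begin{equation}\label{constant}
F(x,y)-E(x,y)-\sum_{j\in J}E(x,j)
\end{equation}
is constant as $x$ runs through a class. By universality, the sum of these $r+1$ entries of $E$ takes both values $\pm(r+1)$ there. Thus $\|F\|_\infty\geq r+1$.

If $t=2$, the same reasoning applies to the set $I$ of selected rows. Combining~\eqref{constant} with its counterpart for rows, we see that
$$F(x,y)-\Big(E(x,y)+\sum_{j\in J}E(x,j)+\sum_{i\in I}E(i,y)\Big)$$
is constant on the block formed by the omitted row class and the omitted column class. Let $\sigma=\pm1$. In this block, first choose $y$ with $E(i,y)=\sigma$ for all $i\in I$. Then choose $x$ with $E(x,j)=\sigma$ for all $j\in J\cup\{y\}$. The expression in parentheses becomes $\sigma(2r+1)$. Both signs occur, so $\|F\|_\infty\geq2r+1$.
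\end{proof}

\end{document}
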